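# Minimax Analysis of the Metropolis Algorithm for Singular Target Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Metropolis algorithm is often applied to distributions $p(w)\propto e^{-nf(w)}\varphi(w)$ on $\mathbb R^d$ for which the analytic function $f\ge0$ has a degenerate Hessian. For such targets, it has been proposed that the step size should keep the average acceptance rate constant in $n$. We ask how many iterations a singular target can force, both under this rule and under the best possible tuning.

For $d\ge3$, the worst-case cost with the best Gaussian candidate distribution is $n^{d/2+o(1)}$ in general and $n^{(d+1)/4+o(1)}$ when the zero set of $f$ is connected. It is $n^{d/6+O(1)}$ when the zero set is one point. These rates are achieved by choosing between two step sizes according to the learning coefficient. For connected zero sets, keeping the acceptance rate constant raises the worst-case exponent from $(d+1)/4$ to exactly $d-1$. For coordinatewise updates, it raises the exponent from $(d+1)/2$ to $(d+2)/2$.

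## 1 Introduction

The efficiency of the Metropolis algorithm [1] depends strongly on its step size. For regular targets, the choice is guided by optimal scaling theory [2, 3], and explicit convergence bounds are available under log-concavity [4]. These results do not cover mixture models or neural networks, whose Fisher information matrices are singular. The volume occupied by such a target is governed by the learning coefficient $\lambda$ of singular learning theory [5].

Nagata and Mototake [6] brought this theory to the design of the step size. They studied the average acceptance rate of coordinatewise updates through the poles of zeta functions, and proposed varying the step size with $n$ so that this rate stays fixed. Their analysis does not address the number of iterations needed.

Several other studies concern dynamics near a degenerate set of minimizers. Beskos, Roberts, Thiery and Pillai [7] derived scaling limits of the Metropolis algorithm on a flat ridge. At width $n^{-1/2}$, the cost is of order at most $n$ in every dimension, and a vanishing acceptance rate is preferable in codimension one. For the Langevin diffusion, Gong, He and Shen [8] proved a Poincaré inequality near a manifold of minimizers. Larsson [9] identified candidate limiting dynamics on an analytic zero set, and Wang and Zhu [10] computed transition times between singular wells. To our knowledge, the worst case over analytic targets has not been determined for any tuning rule.

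The aim of this study is to determine it. A step of order one hits the target with probability about $n^{-\lambda}$. A step of order $n^{-1/2}$ sees the target as $N=n^{d/2-\lambda}$ cells, which may have to communicate through a neck only one cell wide. Balancing these two costs gives the exponent $(d+1)/4$. Near a single point, analyticity and nonnegativity rule out such necks: up to a fixed power of $n$, every neck that matters is $\sqrt N$ cells wide. This gives the exponent $d/6$. We then construct polynomial targets showing that no tuning improves these rates.

## 2 Background

### Metropolis algorithm

We consider two ways of generating a candidate $w'$ from the current state $w$.

- **Joint update.** Set $w'=w+v$ with $v\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite. "Step size $\sigma$" means $\Sigma=\sigma^2I$.
- **Coordinatewise update.** Choose $i$ uniformly and add an $\mathcal N(0,\sigma_i^2)$ variable to $w_i$, as in [6].

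The candidate is accepted with probability $\min(1,p(w')/p(w))$. The average acceptance rate in stationarity is denoted by $U$ for the joint update and by $U_i$ for the update of $w_i$.

### Measure of efficiency

Let $w_{(0)},w_{(1)},\dots$ be the stationary chain. Its *decorrelation time* is
$$
T=\min\Big\{t:\ \operatorname{Cov}\big(h(w_{(0)}),h(w_{(t)})\big)\le \frac1{\log n}\ \text{ for all measurable } |h|\le1\Big\},
$$
and its Dirichlet form is $\mathcal E(h)=\frac12E\,(h(w_{(1)})-h(w_{(0)}))^2$.

The transition operator $P$ is positive on $L^2(p)$, because $\min(p(w),p(w'))$ and the Gaussian kernel are both positive semidefinite. By the Cauchy–Schwarz inequality, a chain started from a density at most $Mp$ is therefore within $M/\log n$ of $p$ in total variation at time $T$.

### Tame geometry

We call a set *definable* if it is globally subanalytic. We use the curve selection lemma, the monotonicity theorem, and the following standard facts [11, 12].

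**(T1)** In a definable family of sets, the number of connected components is bounded. Lying in the same component is a definable relation, and such points can be joined by paths that form a definable family.

**(T2)** In a definable family of paths, each coordinate has boundedly many intervals of monotonicity. Hence the length of a path inside any ball of radius $r$ is at most $Cr$.

**(T3)** For bounded $S\subset\mathbb R^d$, let $V_j(S)$ be the integral, over affine planes of codimension $j$, of the number of components of their intersection with $S$. Then $S$ can be covered by $C_d\sum_{j=0}^dV_j(S)r^{-j}$ balls of radius $r$ [12, Chapter 3].

## 3 Main Analysis: bounds on the decorrelation time

### Problem Setting

Let $d\ge3$, and let $W\subset\mathbb R^d$ be the closed ball of radius $\rho$ about the origin. Let $f\not\equiv0$ be real analytic and nonnegative on a larger ball, with $W_0=\{w\in W:f(w)=0\}\ne\emptyset$. Let $\varphi$ be smooth and positive on $W$. The target is
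$$
p(w)=\frac1{Z(n)}e^{-nf(w)}\varphi(w),\qquad w\in W .
$$
It is known that $Z(n)\asymp n^{-\lambda}(\log n)^{m-1}$, where $-\lambda$ is the largest pole of $\int_W f^z\varphi\,dw$ and $m$ is its order [5]. We distinguish three cases.

- **Case 1:** $W_0$ is arbitrary.
- **Case 2:** $W_0$ is connected.
- **Case 3:** $W_0=\{0\}$. The parameter is identifiable, but the Hessian may be singular.

The *worst-case exponent* of a tuning rule is the supremum of $\limsup_n\log T/\log n$ over all targets in the case considered. *Optimal tuning* means that, for each target and each $n$, we take the infimum of $T$ over all $\Sigma$, or over all $(\sigma_1,\dots,\sigma_d)$.

Constants $c,C>0$ may depend on the target but not on $n$. We write $a\preceq b$ for $a\le n^{o(1)}b$, and $|S|$ for the volume of $S$.

### Main Theorems

**Theorem 1.**

(a) The joint update with $\sigma=1$ satisfies $T\preceq n^{\lambda}$.

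(b) If $W_0$ is connected, both updates with step size $n^{-1/2}$ satisfy
$$T\preceq n^{(d+1)/2-\lambda}.$$

(c) Let $f(0)=0$. There is $\rho_0>0$, depending only on $f$, with the following property. If $W_0=\{0\}$ or $\rho\le\rho_0$, both updates with step size $n^{-1/2}$ satisfy
$$T\preceq n^{(d+3)/4-\lambda/2}.$$

**Theorem 2.** The worst-case exponents under optimal tuning are as follows.

| | Joint update | Coordinatewise update |
|---|---|---|
| Case 1 | $d/2$ | $\infty$ |
| Case 2 | $(d+1)/4$ | $(d+1)/2$ |
| Case 3 | in $[(d-4)/6,\ (d+3)/6]$ | in $[(d-2)/4,\ (d+3)/4]$ |

Suppose that the increment $v$ may have any symmetric law depending on the target and on $n$. Then the exponent is still at least $(d-4)/4$ in Case 2 and at least $(d-4)/6$ in Case 3.

**Theorem 3.** Fix $a\in(0,1)$. For each $n$, choose any step size $\sigma$ with $U=a$, or any $\sigma_1,\dots,\sigma_d$ with $U_i=a$ for all $i$. In Case 2, the worst-case exponent is $d-1$ for the joint update and $(d+2)/2$ for the coordinatewise update.

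Moreover, for each $\theta>0$ there is a polynomial $f$ in Case 2 for which the joint update has $T\succeq n^{d-1-\theta}$ under this rule, whereas $T\preceq n^\theta$ with $\sigma=1$.

We prove Theorem 1 in this section and Theorems 2 and 3 in Section 4. Put
$$
\ell=\log\log n,\qquad \varepsilon=\ell/\sqrt n,\qquad \Omega_R=\{w\in W:\sqrt{f(w)}\le R\varepsilon\}.
$$
The asymptotic form of $Z$ gives
$$
p(nf>t)\le e^{-t/2}Z(n/2)/Z(n)\le Ce^{-t/2}. \tag{1}
$$
Consequently, for every fixed $R\ge1$,
$$
p(W\setminus\Omega_1)=o(1/\log n),\qquad p=n^{\lambda+o(1)}\ \text{uniformly on }\Omega_R,\qquad |\Omega_R|=n^{-\lambda+o(1)}. \tag{2}
$$
Since $f\ge0$, we have $|\nabla f|^2\le Cf$ near $W$, so $\sqrt f$ is Lipschitz. For a large constant $R$ and every $x\in\Omega_1$, it follows that
$$
W\cap B(x,\varepsilon)\subset\Omega_R,\qquad |W\cap B(x,\varepsilon)|\ge c\varepsilon^d. \tag{3}
$$
In particular, $\lambda\le d/2$.

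We first reduce the problem to weak Poincaré inequalities in the sense of [13].

**Lemma 1.**

(i) For every $|h|\le1$, we have $T\,\mathcal E(h)\ge\operatorname{Var}h-1/\log n$. This holds for any reversible chain.

(ii) Suppose that $p(W\setminus\Gamma)=o(1/\log n)$ and that $\min_\alpha\int_\Gamma(h-\alpha)^2p\,dw\le\Theta\,\mathcal E(h)$ for all $|h|\le1$. Then $T\preceq1+\Theta$.

**Proof of Lemma 1.** Part (i) follows from the spectral theorem and the inequality $1-x^t\le t(1-x)$ on $[-1,1]$.

In (ii), the minimizer satisfies $|\alpha|\le1$, so $\operatorname{Var}h\le\Theta\mathcal E(h)+4p(W\setminus\Gamma)$. We apply this to $P^th$. Its variance is the covariance at lag $2t$, and positivity gives $\mathcal E(P^th)\le1/(2t)$. It suffices to take $t=\lceil(1+\Theta)\log n\rceil$. $\square$

Next, define
$$
D_{R,r}(h)=r^{-d}\iint_{w,w'\in\Omega_R,\ |w-w'|\le Rr}(h(w)-h(w'))^2\,dw\,dw'.
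$$

**Lemma 2.** Let $R$ be fixed, and let $\Gamma\subset\Omega_1$ satisfy $p(W\setminus\Gamma)=o(1/\log n)$. Suppose that, for all $|h|\le1$,
$$
\min_\alpha\int_\Gamma(h-\alpha)^2dw\le\Theta\,D_{R,r}(h). \tag{4}
$$
Then the joint update with $\sigma\asymp r/\ell$ satisfies $T\preceq1+\Theta$. If $r=\varepsilon$, the coordinatewise update with all $\sigma_i\ge cn^{-1/2}$ satisfies $T\preceq1+\Theta\sqrt n\max_i\sigma_i$.

**Proof of Lemma 2.** For the joint update, the candidate density is $\succeq r^{-d}$ at distances up to $Rr$. By (2), $D_{R,r}\preceq n^{-\lambda}\mathcal E$, and Lemma 1 applies.

For the coordinatewise update, we pass from $w$ to $w'$ one coordinate at a time, first changing those with $|w'_i|\le|w_i|$. The intermediate points lie in $W$ and within $R\varepsilon$ of $w$. They therefore lie in $\Omega_{R'}$ for a constant $R'$.

We bound $(h(w)-h(w'))^2$ by $d$ times the sum of the squared increments. For each of the finitely many orders, an increment involves $d+1$ of the $2d$ variables. Integrating out the others gives a factor $C\varepsilon^{d-1}$. The one-dimensional candidate density is $\succeq1/\sigma_i$ on the relevant range. Thus
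$$D_{R,\varepsilon}\preceq\varepsilon^{-1}\big(\max_i\sigma_i\big)\,n^{-\lambda}\mathcal E,$$
and Lemma 1 applies again. $\square$

Connected zero sets are handled by a path argument of the type used in [14].

**Lemma 3.** Suppose that $W_0$ is connected and $r\ge\varepsilon$. For a large constant $R$, inequality (4) holds with $\Gamma=\Omega_1$ and
$$
\Theta\preceq r^{d-3}n^{d-1-\lambda}+r^dn^{\lambda}.
$$

**Proof of Lemma 3.** If $\operatorname{diam}\Omega_1\le2r$, then (4) holds with $\Theta=r^d/|\Omega_1|$. Assume that the diameter is larger.

The local minimum values of $f|_W$ form a countable definable set, hence a finite set. For large $n$, every component of $\Omega_1$ therefore meets $W_0$, and so $\Omega_1$ is connected. By (T1) and (T2), any two of its points are joined inside it by a path of length at most $C$.

Take a maximal $r$-separated set $\{x_i\}\subset\Omega_1$. Put $B_i=\Omega_R\cap B(x_i,2r)$, and let $h_i$ be the Lebesgue mean of $h$ on $B_i$. The set $\Omega_1$ has points at every distance at most $r$ from $x_i$. Hence (3) gives $|B_i|\ge\nu:=cr\varepsilon^{d-1}$. The sets $B_i$ have bounded overlap, so for $R\ge7$,
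$$
\sum_i\int_{B_i}(h-h_i)^2\le \frac{Cr^d}{\nu}D_{R,r},\qquad
\sum_{|x_i-x_j|\le3r}(h_i-h_j)^2\le \frac{Cr^d}{\nu^2}D_{R,r}.
$$
The graph with edges $|x_i-x_j|\le3r$ has diameter at most $C/r$. The Cauchy–Schwarz inequality along a shortest path gives $(h_i-h_1)^2\le Cr^{d-1}\nu^{-2}D_{R,r}$. We may therefore take
$$
\Theta=C\big(r^d\nu^{-1}+|\Omega_R|\,r^{d-1}\nu^{-2}\big).
$$
The second term dominates, because $\nu\le|\Omega_R|$ and $r\le C$. It is $\preceq r^{d-3}n^{d-1-\lambda}$. $\square$

Theorem 1(c) requires three geometric lemmas. The first shows that, at scale $\sqrt\varepsilon$, the target looks like an ellipsoid however singular $f$ is. Its use of nonnegativity and fourth derivatives is in the spirit of Fefferman and Phong [15]. Let $H(x)$ be the Hessian of $f$, and let $\mathbb B$ be the unit ball.

**Lemma 4.** There are constants $C_0$ and $C_1\ge2$ such that the following holds for large $n$ and all $x\in\Omega_1$. The eigenvalues of $H(x)+C_0\varepsilon I$ are at least $\varepsilon$, so that
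$$
A_x=\varepsilon\,(H(x)+C_0\varepsilon I)^{-1/2}
$$
has norm at most $\sqrt\varepsilon$. Furthermore,
$$
\Omega_1\cap B(x,\sqrt\varepsilon)\ \subset\ x+C_1A_x\mathbb B\ \subset\ \{\sqrt f\le C\varepsilon\}. \tag{5}
$$

**Proof of Lemma 4.** Taylor's formula gives
$$
f(x+u)+f(x-u)=2f(x)+u^{\mathsf T}H(x)u+O(|u|^4). \tag{6}
$$
The left side is nonnegative. Taking $|u|=\sqrt\varepsilon$ shows that the eigenvalues of $H(x)$ are at least $-C\varepsilon$, which determines $C_0$.

Let $x+u\in\Omega_1$ with $|u|\le\sqrt\varepsilon$, and put $g(t)=f(x+tu)$. Its fourth difference satisfies
$$
g(-\tfrac12)-4g(0)+6g(\tfrac12)-4g(1)+g(\tfrac32)=O(\varepsilon^2).
$$
Since $g\ge0$ and $g(0),g(1)\le\varepsilon^2$, we obtain $g(\pm\frac12)\le C\varepsilon^2$. Equation (6) for $u/2$ now gives $u^{\mathsf T}H(x)u\le C\varepsilon^2$. This proves the first inclusion for a suitable $C_1$.

If $u\in C_1A_x\mathbb B$, the right side of (6) is at most $C\varepsilon^2$. Since $f(x-u)\ge0$, the second inclusion follows. $\square$

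The second lemma lets us carry an ellipsoid to the origin without losing volume.

**Lemma 5.** Let $f(0)=0$, and let $\mu_1(x)\ge\dots\ge\mu_d(x)$ be the singular values of $H(x)$. There is $\rho_0>0$ such that every $x$ with $|x|\le\rho_0$ is joined to $0$, by a path from a definable family, inside
$$
S_x=\{y:\ |y|\le|x|,\ f(y)\le f(x),\ \mu_j(y)\le2\mu_j(x)\ \text{for all }j\}.
$$
If $x\in\Omega_1$, every $y\in S_x$ belongs to $\Omega_1$ and satisfies $\det A_y\ge c\det A_x$.

**Proof of Lemma 5.** By (T1), the points $x$ that cannot be joined to $0$ in $S_x$ form a definable set. Suppose that it accumulates at $0$. Curve selection gives a definable curve $x(t)$ in this set with $x(t)\to0$ as $t\downarrow0$.

For small $t$, the functions $|x(t)|$ and $f(x(t))$ are nondecreasing. So is $\mu_j(x(t))$ if $\mu_j(0)=0$. If $\mu_j(0)>0$, then $\mu_j(x(t))$ varies by less than a factor of two. Hence $x([0,t])\subset S_{x(t)}$, a contradiction. The definable family of paths is provided by (T1).

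The last assertion follows from $\det A_x\asymp\varepsilon^d\prod_j(\mu_j(x)+\varepsilon)^{-1/2}$. $\square$

The third lemma supplies the square root. Put $N=n^{d/2-\lambda}$.

**Lemma 6.** The set $\Omega_1$ can be covered by $\preceq\sqrt N$ balls of radius $\sqrt\varepsilon$.

**Proof of Lemma 6.** Let $M(r)$ be the least number of balls of radius $r$ covering $\Omega_1$. By (2) and (3), $M(\varepsilon)\preceq N$. Also $M(1)\le C$.

Plane sections of $\Omega_1$ have boundedly many components, by (T1). The planes of codimension $j$ meeting a ball of radius $r$ have measure $Cr^j$. Hence $V_j(\Omega_1)\le CM(r)r^j$ for every $r$. The geometric mean of the bounds for $r=1$ and $r=\varepsilon$ is $V_j(\Omega_1)\preceq\sqrt N\,\varepsilon^{j/2}$. Now apply (T3) with $r=\sqrt\varepsilon$. $\square$

We can now assemble the proof of Theorem 1.

**Proof of Theorem 1.** For (a), apply Lemma 2 with $\Gamma=\Omega_1$, $r=\ell$ and $\Theta=r^d/|\Omega_1|$. For (b), apply Lemmas 2 and 3 with $r=\varepsilon$.

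For (c), take $\rho_0$ from Lemma 5. Under either hypothesis, $\Omega_1\subset\{|x|\le\rho_0\}$ for large $n$. We verify (4) with $r=\varepsilon$ in four steps.

*Step 1: most of the mass lies in large ellipsoids.* Let $x_1,\dots,x_J$ be a maximal $\sqrt\varepsilon$-separated subset of $\Omega_1$. Lemma 6 gives $J\preceq\sqrt N$. Put $\Gamma_i=\Omega_1\cap B(x_i,\sqrt\varepsilon)$, and call $i$ *good* if $p(\Gamma_i)\ge1/(J\log^2n)$. The union $\Gamma$ of the good pieces satisfies $p(W\setminus\Gamma)=o(1/\log n)$. By (2) and (5), for good $i$,
$$
\det A_{x_i}\succeq n^{-\lambda}/\sqrt N. \tag{7}
$$

*Step 2: boundary and smoothing.* For $x\in\Omega_1$, define the shifted ellipsoid
$$
F_x=o_x+A_x\mathbb B,\qquad o_x=x-\frac{A_x^2x}{|A_xx|+\varepsilon}.
$$
It lies in $x+2A_x\mathbb B$. If $x+u\in F_x$, then $u\cdot x\le\varepsilon$ and $|u|^2\le4\varepsilon$. Thus $F_x$ lies in the ball $W^+$ of radius $\rho^+=(\rho^2+6\varepsilon)^{1/2}$ about the origin.

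Fix a smooth probability density $\chi$ supported in $\mathbb B$, and set
$$
G(y)=\int h\Big(\frac{\rho-\varepsilon}{\rho^+}\,y+\varepsilon z\Big)\chi(z)\,dz,\qquad y\in W^+.
$$
The argument of $h$ lies in $W$, within $C\varepsilon$ of $y$. Let $\mathcal I$ be the integral of $|\nabla G|^2$ over $W^+\cap\{\sqrt f\le C\varepsilon\}$, with $C$ as in (5). Jensen's inequality and the identity $\int\nabla\chi=0$ give, for a large constant $R$,
$$
\int_{\Omega_1}(h-G)^2+\varepsilon^2\mathcal I\le C\,D_{R,\varepsilon}(h). \tag{8}
$$
Write $\bar G(x)$ for the mean of $G$ over $F_x$.

*Step 3: transport to the origin.* Let $i$ be good, and let $y(t)$ be the path from $x_i$ to $0$ in Lemma 5. The curves $t\mapsto(o_{y(t)},A_{y(t)})$ form a bounded definable family with parameters $x_i$ and $\varepsilon$. Let $ds$ be the length element of this curve.

Differentiate $G(o_{y(t)}+A_{y(t)}\xi)$ in $t$, and average over $\xi\in\mathbb B$. This gives
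$$
|\bar G(x_i)-\bar G(0)|\le C\int|\nabla G|\,\omega\,dw,\qquad
\omega(w)=\int\frac{1_{F_{y(t)}}(w)}{|F_{y(t)}|}\,ds .
$$
By (T2), $\int\omega\,dw\le C$. If $w\in F_{y(t)}$, then $(o_{y(t)},A_{y(t)})$ is within $C\sqrt\varepsilon$ of $(w,0)$. Hence (T2) and Lemma 5 give $\omega\le C\sqrt\varepsilon/\det A_{x_i}$. The Cauchy–Schwarz inequality and (7) yield
$$
(\bar G(x_i)-\bar G(0))^2\preceq\sqrt\varepsilon\;n^\lambda\sqrt N\;\mathcal I. \tag{9}
$$

*Step 4: summation.* The set $E_i=(x_i+C_1A_{x_i}\mathbb B)\cap W^+$ is convex and has diameter at most $C\sqrt\varepsilon$. It contains $\Gamma_i$ and $F_{x_i}$, and $|E_i|\le C|F_{x_i}|$. The Poincaré inequality for convex sets [16] gives
$$
\int_{\Gamma_i}(G-\bar G(x_i))^2\le C\varepsilon\int_{E_i}|\nabla G|^2 .
$$
The sets $E_i$ have bounded overlap. Summing over good $i$ and using (2), (8) and (9), we obtain
$$
\int_\Gamma(h-\bar G(0))^2\preceq\big(1+\varepsilon^{-1}+\varepsilon^{-3/2}\sqrt N\big)D_{R,\varepsilon}(h)
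\preceq n^{(d+3)/4-\lambda/2}D_{R,\varepsilon}(h).
$$
Lemma 2 completes the proof. $\square$

### Limitation of the theorems

First, the dimension is fixed, and the factors $n^{o(1)}$ hide the effect of the order $m$. Second, $T$ describes stationary and warm starts. A chain started at a positive local minimum of $f$ may be much slower. Third, in Case 3 we determine the coefficient of $d$ but not the additive constant. Finally, the lower bounds do not cover position-dependent candidate distributions or replica exchange.

## 4 Extremal Target Distributions

In this section, we construct targets that match the upper bounds. In all examples, $\varphi$ is constant. Put
$$
\eta=\frac{\log n}{\sqrt n},\qquad \Omega^*=\{w\in W:\sqrt{f(w)}\le\eta\}.
$$
By (1), accepted moves with an endpoint outside $\Omega^*$ have stationary probability smaller than every power of $1/n$. The same is true of a Gaussian increment that exceeds $\log n$ standard deviations in a given direction. We call such moves *negligible* and omit them when bounding $\mathcal E(h)$ by a power of $n$.

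### Beads on a curve

Let $\rho=d$ and $\gamma(x)=(x,x^2,\dots,x^d)$. We call the $d+1$ affinely independent points $\gamma(j/d)$, $0\le j\le d$, the *beads*. We use the volume-preserving coordinates
$$
x=w_1,\qquad y=(w_j-w_1^j)_{2\le j\le d}=(y',y'')\in\mathbb R^{d-1-k}\times\mathbb R^k .
$$
For integers $1\le k\le d-1$ and $b\ge2$, define
$$
f=|y'|^2+|y''|^2\Big(\prod_{j=0}^d(x-j/d)^2+|y''|^2\Big)^{b-1}. \tag{10}
$$
Its zero set is an arc of $\gamma$.

Near the arc and away from the beads, $f\asymp|y|^2$. Near a bead, $f\asymp|y'|^2+|y''|^2(t^2+|y''|^2)^{b-1}$ with $t=x-j/d$. In polar coordinates for $(t,y'')$, the second summand has radial threshold $(k+1)/(2b)$ and angular threshold $k/2$. The first is at most the second, so
$$
\lambda=\frac{d-1-k}2+\frac{k+1}{2b}. \tag{11}
$$
Every bead contributes the full order of $Z$. Hence each fixed neighborhood of a bead has probability bounded below.

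**Lemma 7.** Consider the target (10). For the joint update, let $\sigma^2$ be the least eigenvalue of $\Sigma$. Uniformly in $\Sigma$,
$$
T\succeq
\begin{cases}
n^\lambda,&\sigma\ge(\log n)^{-2},\\
(\sigma+\eta)^{d-3}\,n^{d-1-\lambda},&\sigma<(\log n)^{-2}.
\end{cases} \tag{12}
$$
For the coordinatewise update, uniformly in the step sizes,
$$
T\succeq n^{(d+1)/2-\lambda}\max\{1,\ \min(\sigma_1,1)/\eta\}. \tag{13}
$$

**Proof of Lemma 7.** The candidate density is at most $\sigma^{-d}$. Thus, for any target,
$$
U\le\sigma^{-d}\Big(\int\sqrt p\Big)^2\preceq\sigma^{-d}n^{-\lambda}. \tag{14}
$$
A function $h$ with values $\pm1$ and mean zero has $\mathcal E(h)\le2U$. Lemma 1(i) gives the first line of (12).

For the second line, let $e$ be a unit eigenvector for $\sigma^2$, and put $g(x)=e\cdot\gamma(x)$. By affine independence, the values of $g$ at the beads span an interval of length at least $c$, uniformly in $e$.

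Call $x\in[-d,d]$ *exceptional* if $|g'(x)|\le c'$ or if $x$ is within $c'$ of some $j/d$. The image of the exceptional set under $g$ consists of boundedly many intervals, of total length $O(c')$. For small fixed $c'$, we can therefore find an interval $I$ of fixed length, lying between two bead values, whose concentric triple $3I$ avoids this image.

Let $h(w)=\psi(e\cdot w)$, where $\psi$ equals $-1$ to the left of $I$, equals $1$ to its right, and is linear on $I$. Then $\operatorname{Var}h\ge c$.

On $\Omega^*$ we have $y=o(1)$. A non-negligible move changes $e\cdot w$ by at most $\sigma\log n=o(1)$. If it changes $h$, both endpoints therefore have $g(x)\in3I$, and consequently $|y|\le C\eta$. The possible starting points have volume at most $C\eta^{d-1}$. Since $|g'|\ge c'$ there, the possible endpoints for a given start have volume $\preceq(\sigma+\eta)\eta^{d-1}$. Hence
$$
\mathcal E(h)\preceq n^\lambda\eta^{d-1}(\sigma+\eta)^2\min\{1,\ \sigma^{-d}(\sigma+\eta)\eta^{d-1}\}
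\preceq n^\lambda\eta^{2d-2}(\sigma+\eta)^{3-d}.
$$
This proves (12).

For (13), take $h=\psi(w_1)$ with $I$ a closed interval inside $(0,1/d)$. Only updates of $w_1$ change $h$. They leave $w_3$ fixed, and $w_3=w_1^3+o(1)$ on $\Omega^*$. Thus both endpoints of a non-negligible move that changes $h$ have $w_1$ within $o(1)$ of $I$. At both we then have $|y|\le C\eta$, which forces $|w_1-w_1'|\le C\eta$. Such an increment is proposed with probability at most $C\min(1,\eta/\sigma_1)$. Therefore
$$
\mathcal E(h)\preceq n^\lambda\eta^{d+1}\min\{1,\ \eta/\min(\sigma_1,1)\},
$$
and (13) follows. $\square$

### Targets that are hard for every increment law

**Lemma 8.** Let $\theta>0$. Each of the following holds for some polynomial $f$.

(i) In Case 2, $T\succeq n^{(d-4)/4}$ for all symmetric increment laws.

(ii) In Case 3, $T\succeq n^{(d-4)/6-\theta}$ for all symmetric increment laws.

(iii) In Case 3, $T\succeq n^{(d-2)/4-\theta}$ for all coordinatewise step sizes.

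**Proof of Lemma 8.** Let $\rho=2$. In each example, $h$ takes the values $\pm1$ and has mean zero by a symmetry of $f$. For an increment $v$, put
$$
X_v=\{w:\ w,\,w+v\in\Omega^*,\ h(w)\ne h(w+v)\}.
$$
If $|X_v|\le C\eta^j$ for every possible $v$, then $\mathcal E(h)\preceq\eta^j/Z$. Lemma 1(i) then gives
$$
T\succeq Z\,n^{j/2}. \tag{15}
$$

(i) Let $k=\lfloor(d-1)/2\rfloor$ and $(x,y,z)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$, with one unused variable if $d$ is even. Set
$$
f=|z-xy|^2+(x^2-1)^2|y|^2,\qquad h=\operatorname{sign}x .
$$
The zero set is the union of the convex sets $\{y=z=0\}$ and $\{x=\pm1,\ z=\pm y\}$ in $W$, and it is connected. The neighborhood of the last two gives $Z\ge cn^{-(k+1)/2}$.

Let $\xi$ be the $x$-component of $v$. If $|\xi|\le1/2$, then $|x|\le1/2$ and $|y|\le C\eta$ on $X_v$. If $|\xi|>1/2$, subtract the constraints $|z-xy|\le\eta$ at the two endpoints. For given $x$, this confines $y$ to a ball of radius $C\eta$. In both situations, $z$ lies within $\eta$ of $xy$, so $|X_v|\le C\eta^{2k}$. By (15), $T\succeq n^{(k-1)/2}\ge n^{(d-4)/4}$.

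(ii) We may assume $d\ge5$. Let $k=\lfloor(d-2)/3\rfloor\ge1$ and $q=d-1-k\ge2k+1$. Write $w=(x,y,z)\in\mathbb R\times\mathbb R^q\times\mathbb R^k$, and let $y'$ consist of the first $k$ coordinates of $y$. For a large integer $K$, set
$$
f=(|y|^2-x^2)^2+|z-xy'|^2+|w|^{2K},\qquad h=\operatorname{sign}x .
$$
The only zero is the origin. Integrating near the cone $|y|=|x|$, $z=xy'$ over $|w|\le n^{-1/(2K)}$ gives $Z\ge cn^{-(k+1)/2-d/(2K)}$.

By exchanging the endpoints, we may assume that the $x$-component $\xi$ of $v$ is positive. Also $\xi\le4$ if $X_v\neq\emptyset$. On $X_v$, we have $|x|\le\xi$, $|y|\le\xi+\sqrt\eta$ and $|z-xy'|\le\eta$. If $\xi\le\sqrt\eta$, then
$$|X_v|\le C\eta^{(q+1)/2+k}\le C\eta^{2k+1}.$$

Suppose that $\xi>\sqrt\eta$. For given $x$, subtracting the two constraints on $z$ confines $y'$ to a ball of radius $2\eta/\xi$. For given $(x,y')$, the other $q-k\ge2$ coordinates of $y$ have norm at most $2\xi$, and their squared norm lies in an interval of length $2\eta$. They fill a volume of at most $C\eta\,\xi^{q-k-2}$. Hence
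$$
|X_v|\le C\,\xi\cdot(\eta/\xi)^k\cdot\eta\,\xi^{q-k-2}\cdot\eta^k
=C\eta^{2k+1}\xi^{q-2k-1}\le C\eta^{2k+1}.
$$
By (15), $T\succeq n^{k/2-d/(2K)}$, and $k/2\ge(d-4)/6$.

(iii) Set
$$
Q(w)=|w|^2-\tfrac12\Big(\sum_iw_i\Big)^2,\qquad f=Q^2+|w|^{2K},\qquad h=\operatorname{sign}\sum_iw_i .
$$
The form $Q$ is nondegenerate and indefinite for $d\ge3$, so $Z\ge cn^{-1/2-d/(2K)}$.

Let $v$ be parallel to the coordinate vector $e_i$, and let $w\in X_v$. The segment from $w$ to $w+v$ contains a point $w^*$ with $\sum_jw_j^*=0$. Since $Q$ is convex along coordinate lines, $|w^*|^2=Q(w^*)\le\eta$. The identity $Q(w^*+te_i)=|w^*|^2+2tw_i^*+t^2/2$ then gives $|w|\le C\sqrt\eta$. Thus $|X_v|\le C\eta^{d/2}$, and (15) gives $T\succeq n^{(d-2)/4-d/(2K)}$. $\square$

**Proof of Theorem 2.** The upper bounds follow from Theorem 1, because $0<\lambda\le d/2$ and
$$
\min\Big\{\lambda,\ \frac{d+1}2-\lambda\Big\}\le\frac{d+1}4,\qquad
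\min\Big\{\lambda,\ \frac{d+3}4-\frac\lambda2\Big\}\le\frac{d+3}6 .
$$
Lemma 8 gives the lower bounds in Case 3 and those for general increment laws.

In Case 2, Theorem 1 and (12) show that every target (10) satisfies
$$
\inf_\Sigma T=n^{\min\{\lambda,\ (d+1)/2-\lambda\}+o(1)} .
$$
For $k=d-2$ and $b=2$, equation (11) gives $\lambda=(d+1)/4$. For the coordinatewise update, use (13) with $k=d-1$ and let $b\to\infty$, so that $\lambda\to0$.

In Case 1, take $f=\prod_{j=0}^d|w-\gamma(j/d)|^2$, for which $\lambda=d/2$. If $\sigma\ge(\log n)^{-2}$, then (14) gives $T\succeq n^{d/2}$. Otherwise, use the test function $\psi(e\cdot w)$ of Lemma 7. The set $\Omega^*$ now shrinks to the beads, so only negligible moves change this function, and $T$ exceeds every power of $n$. The same holds for coordinatewise updates with $h=\psi(w_1)$, because distinct beads differ in every coordinate. $\square$

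### Cost of a constant acceptance rate

**Proof of Theorem 3.** The acceptance rate is continuous in the step size and has limits $1$ and $0$ at the two ends. Hence the required step sizes exist. They are at most $C$, because an accepted candidate lies in $W$.

Extend $p$ by zero outside $W$. Then
$$
1-U=\tfrac12E\,\|p(\cdot+v)-p\|_{L^1}\le C\sigma\Big(\int_W|\nabla p|+\int_{\partial W}p\Big).
$$
By (1) and $|\nabla f|\le C\sqrt f$, the first integral is at most $C\sqrt n$. The divergence theorem applied to $wp(w)$ gives the same bound for the second. Thus $\sigma\ge cn^{-1/2}$, and likewise $\sigma_i\ge cn^{-1/2}$.

For the joint update, Lemmas 2 and 3 with $r=\max(\varepsilon,\ell\sigma)$ now give $T\preceq n^{d-1-\lambda}+n^\lambda\preceq n^{d-1}$. For the coordinatewise update, they give $T\preceq n^{(d+2)/2-\lambda}$ with $r=\varepsilon$.

For the lower bounds, take (10) with $k=d-1$, and put $\delta=n^{-1/(2b)}$. Here $\lambda=d/(2b)<(d-1)/2$, so $\exp(-c|y|^2(t^2+|y|^2)^{b-1})$ is integrable on $\mathbb R^d$. Rescaling by $\delta$ shows that $Z\asymp\delta^d$. It also shows that the probability of lying farther than $L\delta$ from every bead is arbitrarily small when $L$ and $n$ are large.

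The function $f$ vanishes to order $2b$ at each bead, so $|\nabla(nf)|\le C_L/\delta$ within distance $2L\delta$ of it. A step size $o(\delta)$ would therefore give an acceptance rate tending to one. Consequently, $\sigma\ge c\delta$ and $\sigma_1\ge c\delta$. By (14), we also have $\sigma\preceq\delta$. The second line of (12) and the bound (13) yield, respectively,
$$
T\succeq n^{\,d-1-(2d-3)/(2b)}\qquad\text{and}\qquad T\succeq n^{\,(d+2)/2-(d+1)/(2b)} .
$$
For the same target, Theorem 1(a) gives $T\preceq n^{d/(2b)}$ with $\sigma=1$. Letting $b\to\infty$ proves all the assertions. $\square$

## 5 Summary and Discussion

We have determined how slow an analytic target can make the Metropolis algorithm. With optimally tuned joint updates, the worst-case exponent grows like $d/2$, $d/4$ or $d/6$ according to whether the zero set is arbitrary, connected or a single point. In contrast to the flat ridges of [7], even an identifiable model can force an exponent proportional to the dimension, for every random-walk candidate distribution.

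The results support the idea of [6] that the learning coefficient should guide the step size, but they lead to a different rule. For connected zero sets, one should take $\sigma=1$ when $\lambda\le(d+1)/4$, and $\sigma=n^{-1/2}$ otherwise. This is minimax among all Gaussian candidate distributions. If $\lambda$ is unknown, one can choose between the two step sizes by a fair coin at each iteration, since this retains half of each Dirichlet form.

A constant acceptance rate can fail because it is an average over the regions that carry the mass. The decorrelation time may instead be decided by a neck that carries almost none.

Two problems remain. One is the additive constant in Case 3. The other is to find which standard models, such as Gaussian mixtures and layered neural networks, have necks as narrow as those constructed here.
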